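\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\vec}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PML}{P_{\mathrm{ML}}}
\newcommand{\Plist}{P_{\mathrm{list}}}
\newcommand{\Pdec}{P_{\mathrm{dec}}}
\newcommand{\Erc}{E_{\mathrm{rc}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On Optimal Error Exponents and Decoding Thresholds for Long High--Rate BCH Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study binary codes of length $n$ and redundancy about $t\log_2 n$, where $t\to\infty$ and $t=n^{o(1)}$. For every binary--input memoryless symmetric channel we determine the best error exponent, to first order on the scale of the redundancy, and we show that extended BCH codes attain it under Maximum Likelihood (ML) decoding. On the Additive White Gaussian Noise channel with Binary Phase Shift Keying and $E_s/N_0=r\ln n$, $r>1$ fixed, the optimal error probability is $n^{-(2r-1+o(1))t}$. Generalized Minimum Distance decoding misses it by a factor of at least $n^{(1-o(1))t}$, wherever its thresholds are placed. We find the exact exponent of the number of bounded distance decoding trials needed to close this gap when flips and erasures are chosen from the reliabilities. This exponent is positive if and only if $r<3/2+\sqrt2\approx2.91$. For every $r>3/2+\sqrt2$ we give a decoder of worst--case complexity $O(n^3)$ whose error probability is $1+o(1)$ times that of ML decoding. It uses a constant number of explicit thresholds jointly in one Koetter--Vardy interpolation. Two thresholds suffice for $r\geq6.29$.
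\end{abstract}

\section{Introduction}\label{section:introduction}

In 1966 Forney showed how an algebraic error/erasure decoder can make use of soft information \cite{forney}. His {\em Generalized Minimum Distance (GMD)} decoder runs a {\em Bounded Minimum Distance (BMD)} decoder several times and erases more of the unreliable symbols each time. Blokh and Zyablov selected the erasures by thresholds \cite{blokh_zyablov}, and Chase flipped symbols instead of erasing them \cite{chase}. For a fixed binary code with {\em Binary Phase Shift Keying (BPSK)} on the {\em Additive White Gaussian Noise (AWGN)} channel, GMD decoding has the same error exponent as {\em Maximum Likelihood (ML)} decoding when the noise tends to zero. This amounts to a gain of about $3\,\mathrm{dB}$ over hard decisions. Senger, Sidorenko and Zyablov derived equations for the best $z$ thresholds in this limit and obtained $1.4\,\mathrm{dB}$ for $z=1$ \cite{ssz}.

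Such results disregard the number of error patterns. That number is much larger for GMD than for ML decoding \cite{forney_vardy}, \cite{agrawal_vardy}, and it enters the exponent as soon as the code is long. For long codes it is therefore unclear whether an algebraic decoder can reach the ML error probability. It is also unclear what the best code achieves. At a fixed rate the optimal exponent, or {\em reliability function}, is known at rate zero and above the critical rate \cite{gallager}, \cite{sgb}. In between it is open in general, although distance distribution methods settle part of the range \cite{litsyn}, \cite{barg_mcgregor}.

In this paper we treat both questions for long codes of high rate. Our codes are extended {\em Bose--Chaudhuri--Hocquenghem (BCH)} codes of length $n$ that correct $t$ errors, with $t\to\infty$ and $t=n^{o(1)}$. We determine the reliability function of every symmetric channel at this redundancy and show that the BCH code attains it. On the AWGN channel the natural scale is $E_s/N_0=r\ln n$. For fixed $r>1$ we write error probabilities as $n^{-(\gamma+o(1))t}$ and obtain the following values of $\gamma$.
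\begin{center}
\small
\begin{tabular}{ll}
\hline
errors--only BMD decoding & $r-1$\\
best erasing, any number of trials & $2r-2$\\
$n^{o(t)}$ trials with flips and erasures & $\leq 4(r-\sqrt r)$\\
ML decoding, BCH code or best code & $2r-1$\\
$O(n^3)$ decoder, for $r>3/2+\sqrt2$ & $2r-1$\\
\hline
\end{tabular}
\end{center}
In the third line the trials are chosen from the reliabilities. The decoder in the last line matches the ML error probability itself, up to a factor $1+o(1)$. Thus, for $r>3/2+\sqrt2$, an explicit code with a polynomial--time decoder has the best exponent of all binary codes of its length and size. For $1<r\leq3/2+\sqrt2$ we do not obtain a polynomial--time decoder at the ML error probability.

Several of our tools are classical. The upper bound on the ML error probability uses the method of Shulman and Feder \cite{shulman_feder}. The converse splits the block in two, as in the straight--line bound of Shannon, Gallager and Berlekamp \cite{sgb}. Multi--trial decoding was treated as a covering problem by Dumer \cite{dumer} and by Nguyen, Pfister and Narayanan \cite{npn}; see \cite{janz} for recent test pattern designs and \cite{orbgrand} for patterns ordered by reliability ranks. Our decoder is an instance of the interpolation algorithm of Guruswami and Sudan \cite{gs} and Koetter and Vardy \cite{kv}. Chernoff bounds for this algorithm appear in \cite{ratnakar}, multiplicities for erased bits in \cite{jiang}, and its use for Euclidean list decoding of BCH codes in \cite{mook}. Our contribution is the set of matching exponents, together with the thresholds and the critical SNR that follow from them.

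Section~\ref{section:definitions} fixes the notation. Section~\ref{section:ML} deals with ML decoding and the best possible code, and Section~\ref{section:trials} with decoders that consist of BMD trials. The polynomial--time decoder is the subject of Section~\ref{section:joint}. Section~\ref{section:conclusions} concludes with open problems.

\section{Definitions and Notations}\label{section:definitions}

Let $n$ be a power of two, let $\alpha_1,\ldots,\alpha_n$ be the elements of $\F_n$, and let $d:=2t+2<n$ with $t\geq1$. The extended BCH code is
\begin{equation*}
\B:=\Big\{\vec c\in\F_2^n:\ \sum_j c_j\alpha_j^i=0\ \text{for}\ i=0,\ldots,2t\Big\}.
\end{equation*}
We use the following standard facts \cite{macwilliams}. The code $\B$ has minimum distance at least $d$, contains the all--one word, and has at least $2^{n-1}n^{-t}$ words. Each of its words is the vector of values of a polynomial over $\F_n$ of degree at most $n-d$. Given a word with $\epsilon$ errors and $\tau$ erasures, the BMD decoder returns the transmitted codeword if and only if
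\begin{equation}\label{eqn:bmd}
2\epsilon+\tau<d.
\end{equation}

Unless stated otherwise, asymptotic statements refer to
\begin{equation}\label{eqn:regime}
n\to\infty,\qquad t\to\infty,\qquad \ln t=o(\ln n).
\end{equation}
We put $K:=t\ln n$. Then $\ln n=o(K)$ and $\ln K=o(\ln n)$. By the Hamming bound, the redundancy of $\B$ is $K+o(K)$ nats.

A {\em symmetric channel} acts independently on the positions as follows. It draws a number $q\in[0,1/2]$ from a fixed distribution, flips the input bit with probability $q$, and outputs the resulting bit together with $q$. Every binary--input memoryless symmetric channel is equivalent to one of this form. We write $P(\vec e|\vec q)$ for the probability of the error pattern $\vec e$ given $\vec q=(q_1,\ldots,q_n)$. For $0\leq\rho\leq1$ we define
\begin{gather*}
p:=\Ex\,q,\qquad Z:=\Ex\,2\sqrt{q(1-q)},\\
s_\rho(q):=q^{\frac1{1+\rho}}+(1-q)^{\frac1{1+\rho}},\qquad
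G(\rho):=\ln\Ex\,s_\rho(q)^{1+\rho}.
\end{gather*}
We assume $Z>0$. Note that $p\leq Z/2$ and $G(1)=\ln(1+Z)$. Let $h$ be the binary entropy in nats, so that $h(q)\geq2q(1-q)\geq q$ on $[0,1/2]$. A R\'enyi entropy of order below one is at least the Shannon entropy, which means $(1+\rho)\ln s_\rho(q)\geq\rho h(q)$. With Jensen's inequality this gives
\begin{equation}\label{eqn:Glower}
G(\rho)\geq\rho\,\Ex\,h(q)\geq\rho\max\{p,\,Z^2/2\}.
\end{equation}

On the AWGN channel we receive $y_j=(-1)^{c_j}+\xi_j$, where the $\xi_j$ are independent Gaussian variables with mean zero and variance
\begin{equation*}
\sigma^2=\frac{1}{2r\ln n},\qquad\text{i.e.}\quad E_s/N_0=r\ln n.
\end{equation*}
This is a symmetric channel with $q_j/(1-q_j)=\exp(-2|y_j|/\sigma^2)$ and $Z=n^{-r}$. For fixed $r$ we have $p=n^{-r-o(1)}$. We often use the tail bound
\begin{equation}\label{eqn:tail}
\Pr(\xi_j\leq-a)\leq n^{-ra^2},\qquad a\geq0.
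\end{equation}
We call $|y_j|$ the {\em reliability} of position $j$. The least reliable position has {\em rank} one, the next has rank two, and so on.

For equally likely messages, $\PML(\C)$ denotes the ML word error probability of a code $\C$, with ties broken uniformly at random. Our decoders for $\B$ compute a list of codewords and output the entry whose BPSK image is closest to $\vec y$. Let $\Plist$ be the probability that the transmitted word is missing from the list, and let $\Pdec$ be the probability that it is not the output. Then
\begin{equation}\label{eqn:sandwich}
\max\{\Plist,\PML(\B)\}\leq\Pdec\leq\Plist+\PML(\B).
\end{equation}

\section{The Maximum Likelihood Case}\label{section:ML}

In this section the symmetric channel is arbitrary and may depend on $n$. All $o(\cdot)$ terms are uniform in the channel and in the code. The exponent we are going to establish is
\begin{equation}\label{eqn:E}
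E:=\Erc+2tD,
\end{equation}
where
\begin{align*}
\Erc&:=\max_{0\leq\rho\leq1}\{\rho K-nG(\rho)\},\\
D&:=\max\{0,-\ln(nZ)\}.
\end{align*}
The term $\Erc\in[0,K]$ is the random coding exponent of the whole block. The converse needs two lemmas, in which codes may contain repeated words. The first turns a violation of the Hamming bound into decoding errors.

\begin{lemma}\label{lem:pairs}
Let $\C$ be a code of length $\nu\geq0$ with $|\C|\binom\nu w\geq2^{\nu+1}$, and let $\nu Z\leq1$. With $I:=\lceil2\log_2(4/Z)\rceil$,
\begin{equation*}
\PML(\C)\geq\frac18\binom\nu w\left(\frac{Z^2}{128\,I}\right)^{w}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Consider all pairs of a message $\vec c$ and a set $A$ of $w$ positions, and map each pair to the word $\vec c+\vec 1_A$. There are at least $2^{\nu+1}$ pairs, so at least half of them share their word with another pair $(\vec c',A')$, which necessarily has a different message. For each such pair fix a partner $(\vec c',A')$ and a bijection $\pi$ from $A\setminus A'$ to $A'\setminus A$.

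Suppose that $\vec c$ is sent, that the errors occur exactly on $A$, and that $q_{\pi(j)}\geq q_j$ for all $j\in A\setminus A'$. Then $\vec c'$ is at least as likely as $\vec c$, and the decoder errs with probability at least $1/2$. For independent copies $q,q'$ let
\begin{equation*}
\theta:=\Ex\big[q(1-q')\,1\{q'\geq q\}\big]\leq p.
\end{equation*}
The event just described has probability at least $\theta^w(1-p)^\nu\geq\theta^w/2$, and the events for different $A$ are disjoint. Hence $\PML(\C)\geq\binom\nu w\theta^w/8$.

To bound $\theta$, let $a_i:=\Pr(2^{-i-1}<q\leq2^{-i})$ for $i\geq1$. Taking $q$ and $q'$ from the same interval gives $\theta\geq\frac18\sum_ia_i^22^{-i}$. We also have $Z\leq2\sum_ia_i2^{-i/2}$, where the terms with $i>I$ contribute at most $Z/2$. Thus $\sum_{i\leq I}a_i2^{-i/2}\geq Z/4$, and the Cauchy--Schwarz inequality yields $\theta\geq Z^2/(128\,I)$.
\end{IEEEproof}

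The second lemma lets the noise on one part of the block use up some of the redundancy. For $0\leq\rho\leq1$ we introduce a tilted law $\tilde P$ of one position. Under $\tilde P$, the value $q$ has density $s_\rho(q)^{1+\rho}e^{-G(\rho)}$ with respect to its original law, and the flip probability is $\tilde q:=q^{1/(1+\rho)}/s_\rho(q)\leq1/2$. Let $H(\rho)$ be the mean of $h(\tilde q)$ under $\tilde P$. By dominated convergence $H$ is continuous, and $H(0)=\Ex\,h(q)$. We put
\begin{equation*}
\Delta:=4\sqrt{K\ln n}=o(K),\qquad K^+:=K+2\Delta.
\end{equation*}

\begin{lemma}\label{lem:split}
Let $n$ be large, $n=n_1+\nu$, and $K_1:=n_1H(\rho)\leq K^+$. Let $P'$ be the infimum of $\PML$ over all codes of length $\nu$ and size at least $2^{\nu+1}e^{K_1-K^+}$. Then every code $\C$ of length $n$ with $|\C|\geq2^{n-1}e^{-K}$ satisfies
\begin{equation*}
\PML(\C)\geq\tfrac18\exp\big(n_1G(\rho)-\rho K_1-5\Delta\big)\,P'.
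\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\vec q$ and $\vec e$ refer to the first $n_1$ positions, and let $\iota:=-\ln\tilde P(\vec e|\vec q)$. From the definition of $\tilde P$,
\begin{align}
P(\vec e|\vec q)&=e^{-(1+\rho)\iota}\prod_js_\rho(q_j)^{1+\rho},\label{eqn:tilt1}\\
dP/d\tilde P&=\exp\big(n_1G(\rho)-\rho\,\iota\big).\label{eqn:tilt2}
\end{align}
Under $\tilde P$, the variable $\iota$ is a sum of $n_1$ independent non--negative terms of mean $H(\rho)$. A term exceeds $2\ln n$ only at an error with $\tilde q<n^{-2}$. Its second moment is therefore at most $2H(\rho)\ln n+4n^{-2}\ln^2n$. So the variance of $\iota$ is at most $8K\ln n=\Delta^2/2$, and by Chebyshev's inequality $|\iota-K_1|\leq\Delta$ has $\tilde P$--probability at least $1/2$.

Let $\T(\vec q)$ be the set of all $\vec e$ with $|\iota-K_1|\leq\Delta$, and call $\vec q$ good if $\tilde P(\T(\vec q)|\vec q)\geq1/4$. For good $\vec q$ we have $|\T(\vec q)|\geq e^{K_1-\Delta}/4$. The event that $\vec q$ is good and $\vec e\in\T(\vec q)$ has $\tilde P$--probability at least $1/4$. Let $\lambda(\vec q)$ be the least value of $P(\vec e|\vec q)$ on $\T(\vec q)$. By (\ref{eqn:tilt1}) the other values are at most $e^{4\Delta}\lambda(\vec q)$. Together with (\ref{eqn:tilt2}) this gives
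\begin{equation}\label{eqn:mass}
\Ex\big[1\{\vec q\ \text{good}\}\lambda(\vec q)|\T(\vec q)|\big]\geq\tfrac14e^{n_1G(\rho)-\rho K_1-5\Delta}.
\end{equation}

Fix a good $\vec q$. For $\vec v\in\F_2^{n_1}$ let $\C_{\vec v}$ consist of the messages whose first $n_1$ symbols lie in $\vec v+\T(\vec q)$. The sizes $|\C_{\vec v}|$ add up to $|\C||\T(\vec q)|$. At least half of this sum comes from words $\vec v$ with
\begin{equation*}
|\C_{\vec v}|\geq\frac{|\C||\T(\vec q)|}{2^{n_1+1}}\geq\frac{2^\nu e^{K_1-K-\Delta}}{16}\geq2^{\nu+1}e^{K_1-K^+}.
\end{equation*}
Once $\vec q$ and such a $\vec v$ have been received, the decoder must distinguish the messages in $\C_{\vec v}$ by means of the last $\nu$ positions. Their conditional error probabilities therefore add up to at least $|\C_{\vec v}|P'$. Each of these messages produces $\vec v$ with probability at least $\lambda(\vec q)$. Summing over $\vec v$ and dividing by $|\C|$, we find that the error probability given $\vec q$ is at least $\frac12\lambda(\vec q)|\T(\vec q)|P'$. Now apply (\ref{eqn:mass}).
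\end{IEEEproof}

For achievability we need the number $A_w$ of words of weight $w$ in $\B$. Deleting $t$ ones from different codewords never gives the same word. Hence, for $d\leq w\leq n/2$,
\begin{equation}\label{eqn:spectrum}
A_w\leq\frac{\binom n{w-t}}{\binom wt}=\frac{\binom nw}{\binom{n-w+t}t}\leq\Lambda e^{-K}\binom nw,
\end{equation}
where $\Lambda:=2^t\,t!=e^{o(K)}$. Since $A_w=0$ for $0<w<d$ and $A_w=A_{n-w}$, the final bound holds for all $0<w<n$. We can now determine the reliability function.

\begin{theorem}\label{thm:ML}
Assume (\ref{eqn:regime}). On every symmetric channel,
\begin{equation*}
-\ln\PML(\B)\geq E-o(K).
\end{equation*}
Conversely, every binary code $\C$ of length $n$ with at least $2^{n-1}n^{-t}$ words, linear or not, satisfies
\begin{equation*}
-\ln\PML(\C)\leq E+o(K+E).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
We begin with $\B$. If $nZ\leq1$, the union--Bhattacharyya bound and (\ref{eqn:spectrum}) give
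\begin{align*}
\PML(\B)&\leq Z^n+\Lambda e^{-K}\sum_{w\geq d}\frac{(nZ)^w}{w!}\\
&\leq(1+\Lambda)e^{-K}(nZ)^{2t}\leq(1+\Lambda)e^{-E}.
\end{align*}
If $Z>1/2$, then $E=0$ for large $n$ by (\ref{eqn:Glower}), and there is nothing to prove. In the remaining case $D=0$ and $Z^n\leq e^{-K}\leq e^{-E}$. We treat the all--one word separately and apply Gallager's bound to the other words. It shows that $\PML(\B)-Z^n$ is at most
\begin{equation*}
\Ex\sum_{\vec e}P(\vec e|\vec q)^{\frac1{1+\rho}}\Big(\sum_{\vec c\in\B\setminus\{\vec0,\vec1\}}P(\vec e+\vec c|\vec q)^{\frac1{1+\rho}}\Big)^\rho.
\end{equation*}
This expression does not change when the coordinates of $\B$ are permuted. By (\ref{eqn:spectrum}), any word other than $\vec0$ and $\vec1$ lies in a uniformly permuted copy of $\B$ with probability at most $\Lambda e^{-K}$. Averaging over permutations and using Jensen's inequality, we bound the expression by $(\Lambda e^{-K})^\rho e^{nG(\rho)}$. So again $\PML(\B)\leq(1+\Lambda)e^{-E}$.

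For the converse we distinguish three cases.

{\em Case 1: $nH(0)\leq K^+\leq nH(1)$.} Choose $\rho$ with $nH(\rho)=K^+$ and apply Lemma~\ref{lem:split} with $\nu=0$. A code of length zero with at least two messages has error probability at least $1/2$. Thus $\PML(\C)\geq e^{-\Erc-7\Delta}/16$.

{\em Case 2: $nH(0)>K^+$.} Reveal each transmitted bit to the receiver independently with some probability. This cannot increase $\PML(\C)$, and we can choose the probability so that the new channel has $nH(0)=K^+$. Lemma~\ref{lem:split} with $\rho=0$ and $\nu=0$ gives $\PML(\C)\geq e^{-5\Delta}/16$.

{\em Case 3: $nH(1)<K^+$.} From $h(\tilde q)\geq\tilde q$ we get
\begin{equation*}
H(1)\geq\frac{\Ex[s_1(q)\sqrt q]}{1+Z}\geq\frac Z4,
\end{equation*}
so $nZ\leq5K$ for large $n$. Take $\rho=1$ and $\nu:=\lfloor n/(5K)\rfloor=n^{1-o(1)}$. Then $\nu Z\leq1$ and $n_1G(1)\geq nG(1)-1$. Let $\kappa:=K^+-K_1\in[0,K^+]$, and let $w$ be the least integer with $\binom\nu w\geq e^\kappa$. Then $w\leq(1+o(1))t$ and
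\begin{equation*}
\Big(\frac\nu{2t}\Big)^w\leq\binom\nu w\leq\nu e^\kappa.
\end{equation*}
Lemma~\ref{lem:pairs} applies to all codes in the definition of $P'$. Writing $\binom\nu w=\binom\nu w^2/\binom\nu w$, we obtain
\begin{equation*}
P'\geq\frac{e^{-\kappa}}{8\nu}\left(\frac{\nu^2Z^2}{512\,t^2I}\right)^w.
\end{equation*}
Here $\nu Z\geq n^{-o(1)}e^{-D}$ and $I=O(D+\ln n)$. It follows that
\begin{equation*}
-\ln P'\leq\kappa+2tD+o(K+tD).
\end{equation*}
Since $K_1+\kappa=K+o(K)$, Lemma~\ref{lem:split} yields
\begin{equation*}
-\ln\PML(\C)\leq K-nG(1)+2tD+o(K+tD),
\end{equation*}
which is at most $E+o(K+E)$.
\end{IEEEproof}

Let us evaluate (\ref{eqn:E}) for the AWGN channel with fixed $r$. If $r<1$, then $np\geq K$ for large $n$, and $E=0$ by (\ref{eqn:Glower}). If $r>1$, then $K-1\leq\Erc\leq K$ and $D=(r-1)\ln n$. Hence
\begin{equation}\label{eqn:awgn}
\PML(\B)=e^{-(2r-1+o(1))K},\qquad r>1,
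\end{equation}
and no binary code of the same length and size has a larger exponent. Errors--only BMD decoding fails when more than $t$ errors occur, which has probability $e^{-(r-1+o(1))K}$. So ML decoding gains a factor of two in SNR for every $r>1$.

Theorem~\ref{thm:ML} also covers quantized channels. A demodulator that erases all symbols with $|y_j|\leq T$, for fixed $T\in(0,1)$, and makes hard decisions on the others has
\begin{equation*}
Z=n^{-r\min\{(1-T)^2,\,(1+T)^2/2\}+o(1)}.
\end{equation*}
The best choice is $T=3-2\sqrt2$, the threshold found in \cite{ssz}. For $r\geq1.46$ it gives the exponent $((24-16\sqrt2)r-1)K$, which corresponds to the gain of $1.4\,\mathrm{dB}$. In this range no code and no decoder can obtain more from one fixed erasure threshold alone.

\section{The General $M$ Trials Case}\label{section:trials}

From now on the channel is the AWGN channel, and in this section $r>1$ is fixed. An {\em $M$--trial decoder} looks at the reliabilities $|y_1|,\ldots,|y_n|$ and chooses $M$ trials in an arbitrary way. Each trial flips some of the hard decisions, erases some positions, and calls the BMD decoder. The results form the list. This includes GMD decoding with fixed or adaptive thresholds, as well as the algorithms of Chase. The success of a trial depends only on the reliabilities and the error pattern, so we may assume that the all--zero word is sent.

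We first show that erasing alone cannot reach (\ref{eqn:awgn}), and that a subexponential number of trials with flips cannot either.

\begin{theorem}\label{thm:gmd}
Assume (\ref{eqn:regime}) and fix $r>1$. If an $M$--trial decoder never flips, or if $\ln M=o(t)$, then
\begin{equation*}
\Plist\geq e^{-(2r-2+o(1))K}.
\end{equation*}
GMD decoding, which erases the $\tau=1,3,\ldots,2t+1$ least reliable positions, has $\Plist\leq e^{-(2r-2)K}$.
\end{theorem}
\begin{IEEEproof}
Without flips, $d$ wrong hard decisions violate (\ref{eqn:bmd}) in every trial. This event has probability at least $\binom ndp^d(1-p)^n=e^{-(2r-2+o(1))K}$.

Now let $\ln M=o(t)$. Fix $\delta>0$ and put $w:=\lceil(2+\delta)t\rceil$. A position has $|y_j|\leq\sigma^2/w$ with probability $n^{-r+o(1)}$. So there are exactly $w$ such positions with probability $e^{-(2+\delta)(r-1)K+o(K)}$. Given reliabilities of this kind, every error pattern on these $w$ positions has probability at most $e^22^{-w}$. Under the uniform distribution, their contribution to $2\epsilon+\tau$ in a given trial is a sum of $w$ independent terms in $[0,2]$ with mean one. By Hoeffding's inequality, some trial succeeds with conditional probability at most
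\begin{equation*}
Me^2\exp\big(-(w-d)^2/(2w)\big)=o(1).
\end{equation*}
Letting $\delta\to0$ gives the lower bound.

Finally, suppose that all GMD trials fail. The failure for $\tau=d-2i+1$ means that at least $i$ errors have rank at least $d-2i+2$. Take the $t+1$ errors of highest rank, in increasing order. The $\ell$--th of them has rank at least $2\ell$. Going through them in this order, we can pair each with a position of lower rank that has not been used before. The two received values of a pair have a non--positive sum. Thus some $d$ received values have a non--positive sum, and $\Plist\leq\binom ndZ^d\leq e^{-(2r-2)K}$.
\end{IEEEproof}

By (\ref{eqn:sandwich}) and (\ref{eqn:awgn}), GMD decoding is worse than ML decoding by a factor $e^{K+o(K)}$, which is essentially the number of syndromes. Its gain over errors--only decoding is $10\log_{10}(2-1/r)\,\mathrm{dB}$.

We turn to larger $M$. For $0\leq\beta\leq1$ define
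\begin{equation*}
u(\beta):=1-\sqrt{(1-\beta)/r},\qquad g(\beta):=4r\,u(\beta)-\beta.
\end{equation*}
Typically about $n^\beta$ positions have reliability near $u(\beta)$, and an error among them has probability about $n^{-g(\beta)}$. The function $g$ is increasing, with $g(0)=4(r-\sqrt r)>0$. With $e^{\psi K}$ trials one can guess about $\psi t/\beta$ such errors and leave $t$ more to the BMD decoder. This suggests the exponent
\begin{equation*}
\Gamma(\psi):=\inf_{0<\beta\leq1}g(\beta)\Big(1+\frac\psi\beta\Big),
\end{equation*}
and the next theorem confirms it.

\begin{theorem}\label{thm:trials}
Assume (\ref{eqn:regime}) and fix $r>1$ and $\psi\geq0$. Every $M$--trial decoder with $\ln M\leq(\psi+o(1))K$ has
\begin{equation*}
\Plist\geq e^{-(\Gamma(\psi)+o(1))K}.
\end{equation*}
For $\psi>0$ equality is attained by flipping, in turn, every set of positions whose ranks have product at most $e^{\psi K}$. This takes at most $(n+1)e^{\psi K}$ trials.
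\end{theorem}
\begin{IEEEproof}
Fix $\beta\in(0,1)$ and $\delta>0$, and put $w:=\lceil(1+\psi/\beta+\delta)t\rceil$. Let $S$ be the set of positions with $u(\beta)\leq|y_j|\leq u(\beta)+\sigma^2$. Each position lies in $S$ with probability $n^{\beta-1+o(1)}$, and $np\to0$. So with probability tending to one we have $|S|=n^{\beta+o(1)}$ and $\sum_jq_j\leq1/2$. Fix such reliabilities. Each $w$--subset of $S$ is the error set with probability at least
\begin{equation*}
\tfrac12\big(e^{-2}n^{-4ru(\beta)}\big)^w=\tfrac12\big(e^{-2}n^{-g(\beta)-\beta}\big)^w.
\end{equation*}
The number of these subsets is
\begin{equation*}
\binom{|S|}{w}=n^{\beta w}e^{o(K)}=e^{(\beta+\psi+\beta\delta+o(1))K}.
\end{equation*}
By (\ref{eqn:bmd}), one trial corrects at most $2^d(|S|+1)^t=e^{(\beta+o(1))K}$ of them. Hence at least half of them are corrected by no trial, and $\Plist\geq n^{-g(\beta)w}e^{-o(K)}$. We let $\delta\to0$ and take the infimum over $\beta$.

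For the second statement, the number of trials is at most
\begin{equation*}
\sum_{F\subseteq\{1,\ldots,n\}}\frac{e^{\psi K}}{\prod_{j\in F}j}=e^{\psi K}\prod_{j=1}^n\Big(1+\frac1j\Big)=(n+1)e^{\psi K}.
\end{equation*}
Let $\beta_j:=\ln j/\ln n$ and $x_j:=u(\beta_j)-2\sigma$. By (\ref{eqn:tail}), a given position has reliability at most $x_j$ with probability at most $j/(e^2n)$. So the reliability of rank $j$ is at most $x_j$ with probability at most $\binom nj(j/(e^2n))^j\leq e^{-j}$. Outside an event of probability $2e^{-K^2}$, the conditional error probability at every rank $j\geq K^2$ is therefore at most
\begin{equation*}
e^{-2x_j/\sigma^2}=\frac{e^{4/\sigma}n^{-g(\beta_j)}}j\leq\frac{n^{-(1-\eta)g(\beta_j)}}j,
\end{equation*}
where $\eta:=4/(\sigma g(0)\ln n)=o(1)$. Let $X$ be the sum of $g(\beta_j)$ over all ranks $j\geq K^2$ that are in error. Given such reliabilities, $n^{(1-\eta)X}$ has mean at most $\prod_j(1+1/j)\leq n+1$. Hence
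\begin{equation}\label{eqn:X}
\Pr(X\geq x)\leq(n+1)\,n^{-(1-\eta)x}+2e^{-K^2}.
\end{equation}
Moreover, with $a:=\Gamma(\psi)/(r-1)$, at least $at$ errors occur with probability at most $(np)^{at}\leq e^{-\Gamma(\psi)K}$.

Suppose that there are fewer than $at$ errors and that all trials fail. Let $F$ be the set of error ranks without the $t$ highest. Flipping $F$ would succeed, so $\sum_{j\in F}\beta_j>\psi t$. The ranks below $K^2$ contribute $o(t)$ to this sum. Among the other ranks in $F$ choose one that minimizes $g(\beta_j)/\beta_j$, and write $\beta$ for its $\beta_j$. Each of the $t$ highest error ranks contributes at least $g(\beta)$ to $X$. Thus
\begin{equation*}
X\geq t\,g(\beta)+(1-o(1))\,\psi t\,\frac{g(\beta)}\beta\geq(1-o(1))\,\Gamma(\psi)\,t,
\end{equation*}
and (\ref{eqn:X}) completes the proof.
\end{IEEEproof}

We can now read off how many trials ML performance requires. Let
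\begin{equation*}
\psi_r:=\max_{0\leq\beta\leq1}\ \beta\left(\frac{2r-1}{g(\beta)}-1\right).
\end{equation*}
Then $\Gamma(\psi)\geq2r-1$ if and only if $\psi\geq\psi_r$, and $\Gamma$ increases with slope at least $g(0)$. By (\ref{eqn:sandwich}) and (\ref{eqn:awgn}), the decoder of Theorem~\ref{thm:trials} has $\Pdec=(1+o(1))\PML(\B)$ for every $\psi>\psi_r$. For $\psi<\psi_r$, every decoder with $e^{\psi K}$ trials has a smaller exponent than ML decoding. For example, $\psi_{1.5}\approx0.083$ and $\psi_2\approx0.021$. We have $\psi_r>0$ if and only if $g(0)<2r-1$, that is, if and only if
\begin{equation*}
r<r^*:=\tfrac32+\sqrt2\approx2.914.
\end{equation*}
This critical SNR lies about $4.6\,\mathrm{dB}$ above the point $r=1$.

\section{The $z$ Joint Thresholds Case}\label{section:joint}

Even for $r>r^*$, Theorem~\ref{thm:gmd} says that ML performance needs a number of trials exponential in $t$. This is superpolynomial in $n$ when $t/\ln n\to\infty$. We avoid the trials by using $z$ thresholds $0<T_1<\cdots<T_z$ at the same time.

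Let $L:=2z$, and let $\mu_j\in\{0,\ldots,L\}$ be the number of elements of $\{\pm T_1,\ldots,\pm T_z\}$ that exceed $y_j$. The {\em joint threshold decoder} computes its list in two steps.
\begin{enumerate}
\item Find a non--zero $\Psi\in\F_n[X,Y]$ of $Y$--degree at most $L$ that vanishes with multiplicity at least $\mu_j$ at $(\alpha_j,1)$ and at least $L-\mu_j$ at $(\alpha_j,0)$ for all $j$. Among these, take one of least $(1,n-d)$--weighted degree.
\item Find all polynomials $\varphi$ of degree at most $n-d$ with $\Psi(X,\varphi(X))=0$. List those that give binary words.
\end{enumerate}
For fixed $z$, the first step is Gaussian elimination with $O(n)$ equations, the monomials being ordered by weighted degree. The second step is done by the algorithm of \cite{roth}, and it returns at most $2z$ words. The decoder thus needs $O(n^3)$ field operations and $O(n)$ real operations on every input, whatever the value of $t$.

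Its decoding region follows from the dimension count of \cite{gs}, \cite{kv}. We define
\begin{equation*}
f(m):=\frac{m(m+1)}{L(L+1)}.
\end{equation*}

\begin{lemma}\label{lem:kv}
Let $\vec c\in\B$, and let $m_j$ be the multiplicity assigned at position $j$ to the bit different from $c_j$. If $\sum_jf(m_j)<d/2$, then $\vec c$ is on the list.
\end{lemma}
\begin{IEEEproof}
Let $N:=\sum_j(L-m_j)$. The number of monomials of $Y$--degree at most $L$ and weighted degree less than $N$ is at least
\begin{equation*}
\sum_{b=0}^L\big(N-b(n-d)\big)=(L+1)\Big(N-\frac{L(n-d)}2\Big).
\end{equation*}
The number of linear conditions in the first step is
\begin{equation*}
\frac{nL(L+1)}2-\sum_jm_j(L-m_j).
\end{equation*}
The first expression exceeds the second by $L(L+1)d/2-\sum_jm_j(m_j+1)>0$. Hence $\Psi$ has weighted degree less than $N$. If $\varphi$ is the polynomial of $\vec c$, then $\Psi(X,\varphi(X))$ has degree less than $N$ and a zero of order at least $L-m_j$ at every $\alpha_j$. So it is the zero polynomial.
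\end{IEEEproof}

It remains to place the thresholds. We want a symbol of weight $f(m)$, $m\geq1$, to occur with probability at most $n^{-1-\gamma f(m)}$, so that no level offers a cheaper way to leave the decoding region. Each threshold bounds two levels, one on each side of zero. Accordingly we call $\gamma>0$ {\em admissible} if
\begin{equation}\label{eqn:admissible}
\sqrt{1+\gamma f(m)}+\sqrt{1+\gamma f(L+1-m)}\leq2\sqrt r
\end{equation}
for $m=1,\ldots,z$, and we then set
\begin{equation}\label{eqn:thresholds}
T_i:=1-\sqrt{\frac{1+\gamma f(z+1-i)}r},\qquad i=1,\ldots,z.
\end{equation}
These values increase with $i$ and are less than one. They are positive because the first square root in (\ref{eqn:admissible}) is smaller than the second. For $z\geq2$ let
\begin{equation*}
r_z:=\frac{1-f(1)}{6-4\sqrt2-2f(1)},\qquad f(1)=\frac1{z(2z+1)}.
\end{equation*}
This sequence begins with $r_2\approx6.287$, $r_3\approx3.842$, $r_4\approx3.381$ and decreases to $r^*$.

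\begin{theorem}\label{thm:joint}
Let $\gamma$ be admissible and let the thresholds be given by (\ref{eqn:thresholds}). For all $n$ and $t$, the joint threshold decoder has
\begin{equation}\label{eqn:joint}
\Plist\leq e^{2z}\,n^{-\gamma(t+1)}.
\end{equation}
If $z\geq2$ and $r>r_z$ are fixed, then some $\gamma>2r-1$ is admissible. With this $\gamma$, and under (\ref{eqn:regime}),
\begin{equation*}
\Pdec=(1+o(1))\,\PML(\B)=e^{-(2r-1+o(1))K}.
\end{equation*}
In particular, for every $r>r^*$ a constant number of thresholds achieves this.
\end{theorem}
\begin{IEEEproof}
The law of the $m_j$ in Lemma~\ref{lem:kv} does not depend on the transmitted word. So let the all--zero word be sent, in which case $m_j=\mu_j$. For $1\leq m\leq z$, the event $\mu_j=m$ implies $y_j<T_{z+1-m}$, and $r(1-T_{z+1-m})^2=1+\gamma f(m)$. For $m=z+i$ it implies $y_j<-T_i$, and $r(1+T_i)^2\geq1+\gamma f(m)$ by (\ref{eqn:admissible}) and (\ref{eqn:thresholds}). Hence (\ref{eqn:tail}) gives
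\begin{equation*}
\Pr(\mu_j=m)\leq n^{-1-\gamma f(m)},\qquad m=1,\ldots,L.
\end{equation*}
It follows that $\Ex\,n^{\gamma f(\mu_j)}\leq1+L/n$. By Lemma~\ref{lem:kv} and Markov's inequality, $\Plist\leq(1+L/n)^n\,n^{-\gamma d/2}$, which proves (\ref{eqn:joint}).

With $b:=\gamma/(L(L+1))$ we have
\begin{equation*}
\sqrt{1+\gamma f(m)}=\sqrt{1-b/4+b\,(m+1/2)^2},
\end{equation*}
and this is convex in $m$ if $b\leq4$. In that case the left side of (\ref{eqn:admissible}) is largest for $m=1$, and admissibility reduces to
\begin{equation}\label{eqn:outer}
\sqrt{1+\gamma f(1)}+\sqrt{1+\gamma}\leq2\sqrt r.
\end{equation}
For $r=r_z$ and $\gamma=2r_z-1<12$ we do have $b\leq4$, and (\ref{eqn:outer}) holds with equality by the definition of $r_z$. So this $\gamma$ is admissible at $r=r_z$.

Now put $\gamma=2r-1$ in (\ref{eqn:admissible}) and divide by $\sqrt r$. Each term on the left takes the form $\sqrt{2f+(1-f)/r}$. It is non--increasing in $r$, and the first term is strictly decreasing since there $f<1$. Thus all $z$ inequalities are strict for $r>r_z$, and by continuity some $\gamma>2r-1$ is admissible. Then (\ref{eqn:joint}) and (\ref{eqn:awgn}) give $\Plist=o(\PML(\B))$, and (\ref{eqn:sandwich}) completes the proof.
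\end{IEEEproof}

The value $r^*$ appears both here and in Section~\ref{section:trials} for the following reason. For any $r>1$, condition (\ref{eqn:outer}) shows that every $\gamma<4(r-\sqrt r)$ is admissible once $z$ is large. This limit equals $\Gamma(0)$. A single interpolation therefore comes arbitrarily close to the bound that Theorem~\ref{thm:trials} places on all decoders with $e^{o(K)}$ trials.

Since (\ref{eqn:joint}) is not asymptotic, it also applies in the setting of \cite{ssz}, where the code is fixed and $\sigma\to0$. Suppose that $\B$ has a word of weight $d$. The error probability for this word alone gives
\begin{equation*}
\PML(\B)\geq\frac{n^{-rd}}{\sqrt{2\pi}\,(1+\sqrt d/\sigma)}.
\end{equation*}
For $z=2$ the values of $f$ are $0.1$, $0.3$, $0.6$ and $1$. Both $\sqrt{0.1}+1$ and $\sqrt{0.3}+\sqrt{0.6}$ are less than $4/3$, so $\gamma=9r/4$ is admissible for large $r$. Then $\Plist\leq e^4n^{-9rd/8}$, and $\Pdec/\PML(\B)\to1$. For such a code, two joint thresholds give the ML exponent and the ML error coefficient.

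\section{Conclusions and Outlook}\label{section:conclusions}

For redundancy about $t\log_2n$ with $t\to\infty$ and $t=n^{o(1)}$, we determined the reliability function of every symmetric channel to first order and showed that extended BCH codes attain it. On the AWGN channel with $r>1$, the best placement of erasure thresholds still loses a factor of about the number of syndromes. Flipping recovers this loss at a cost whose exponent we found exactly. For $r>r^*$, a constant number of thresholds used in one interpolation recovers it in cubic time.

Two problems remain. The first is whether the ML error probability can be reached in worst--case polynomial time for $1<r\leq r^*$. Our lower bounds concern $M$--trial decoders only, and they do not exclude other algorithms. The second is the range $t=n^a$ with fixed $a>0$. There the bound (\ref{eqn:joint}) still holds, but BCH codes no longer meet the Hamming bound to first order, so our proof of their optimality does not apply.

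\end{document}
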